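# Convergence to Unbounded Solution Sets in Convex Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for convex bilevel optimization usually bound the suboptimality of both objectives from above. Such bounds are known to force convergence of the objective values exactly when strong duality holds, and convergence to the solution set when that set is compact. We ask exactly when they force convergence to an unbounded solution set. For composite objectives over polyhedra, second-order cones, semidefinite cones and similar domains, the answer consists of two dimension counts. When both succeed, we obtain a global error bound. As a special case, we characterize the linear matrix inequalities that have a global Hölder error bound. Over general second-order cone feasible regions, in contrast, the question is complete for the universal theory of the reals, even with linear objectives and a solvable dual.

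## 1 Introduction

Let $f$ and $g$ be convex functions on a closed convex set $X\subset\mathbb R^n$. The *convex bilevel problem* is

$$f^*:=\min_{x\in X_g}f(x),\qquad X_g:=\operatorname*{arg\,min}_{x\in X}g(x).\tag{1}$$

Write $g^*$ for the lower-level optimal value and $X^*$ for the solution set of (1). The iterates of an algorithm seldom lie in $X_g$, and the usual guarantee for a sequence $\{x_t\}_{t\ge1}\subset X$ is

$$\limsup_{t\to\infty}f(x_t)\le f^*,\qquad\lim_{t\to\infty}g(x_t)=g^*.\tag{2}$$

We call such a sequence *approximating*. One would like to conclude that

$$\lim_{t\to\infty}\operatorname{Dist}(x_t,X^*)=0.\tag{3}$$

Giang-Tran, Ho-Nguyen, Kılınç-Karzan and Shen [8] proved that (2) implies $f(x_t)\to f^*$ if and only if strong duality holds for the formulation $\min\{f(x):x\in X,\ g(x)\le g^*\}$. They also studied the following two conditions.

**Condition 1.** Every sequence in $X$ with $g(x_t)\to g^*$ has $\operatorname{Dist}(x_t,X_g)\to0$.

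**Condition 2.** $X^*$ is compact.

They showed that (2) implies (3) under Condition 2, and that Condition 1 and strong duality together do not suffice. Compactness is not necessary, however: by Hoffman's bound [9], (2) implies (3) for every solvable problem with linear data. This leaves the following question.

> Exactly when does (2) imply (3), and can this be checked from the data?

**Contributions.** We associate with (1) a convex set $\widehat X\supset X^*$, obtained by disregarding motion along the recession directions of $X^*$. For a broad class of composite problems, Theorem 1 shows that (2) implies (3) if and only if

$$\dim\operatorname{rec}\widehat X=\dim\operatorname{rec}X^*\qquad\text{and}\qquad\dim\widehat X=\dim X^*,$$

where $\operatorname{rec}$ denotes the recession cone. The first equality alone decides whether approximating sequences stay at bounded distance from $X^*$. No constraint qualification is assumed. Among conic domains, the criterion is valid precisely on the amenable cones (Proposition 1).

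For semialgebraic cones the criterion yields a global Hölder bound (Corollary 1). This gives a concrete form to the bound in [8, Corollary 1], without compactness. For semidefinite data, the criterion can be checked with $4n$ semidefinite feasibility problems (Proposition 2).

The necessity of the criterion requires that $X$ lie within bounded distance of its recession cone. Theorem 2 shows that without this requirement the question is $\forall\mathbb R$-complete, and so is deciding Condition 1.

**Related work.** Global error bounds always hold for consistent linear systems [9], consistent convex quadratic systems [20], and convex polynomials over polyhedra [11]. Compactness can also be relaxed to compactness modulo a subspace along which the function is constant [2]. In our terms, this is the case where $\operatorname{rec}X^*$ is a subspace.

There are general characterizations too. Global linear bounds can be characterized by a constraint qualification holding uniformly over the solution set [10]. For continuous semialgebraic functions, global Hölder bounds are equivalent to conditions on all sequences tending to infinity [6, Theorem 2]. One of those conditions is the very implication that we wish to decide.

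For conic systems, Sturm [19] proved Hölder bounds for linear matrix inequalities (LMIs) on bounded sets, and showed that they can fail globally. Lourenço [12] introduced amenable cones to extend this theory. Nishijima, Li and Lourenço [14] recently studied radial-type bounds for semidefinite systems. Global bounds under interiority assumptions appear in [5, 21]. To our knowledge, no finite necessary and sufficient test for a global Hölder bound was available, even for one LMI.

We use several existing ideas. Lemma 3 refines Robinson's contraction towards a Slater point [17]. Separating the smooth and nonsmooth parts of an objective is standard in error bound theory [22]. For LMIs, our first equality is Pataki's criterion for closedness of a linear image of the semidefinite cone [15].

**Notation and basic assumption.** Norms are Euclidean, and $\operatorname{aff}$, $\operatorname{ri}$ and $\operatorname{cl}$ denote affine hull, relative interior and closure. The letter $C$ denotes a constant that depends only on the problem and may change between occurrences. The following holds throughout.

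**Assumption 1.** $X$ is closed and convex, $f,g:X\to\mathbb R$ are convex and lower semicontinuous, and $X^*\neq\emptyset$.

We set

$$h:=\max\{f-f^*,\,g-g^*\},\qquad X_\epsilon:=\{x\in X:h(x)\le\epsilon\}.$$

Then $h\ge0$, its zero set is $X^*$, and (2) says that $h(x_t)\to0$. We also set

$$H:=\operatorname{aff}X^*,\qquad R:=\operatorname{rec}X^*,\qquad L:=\operatorname{span}R,$$

so that $H+L=H$. We fix $x_0\in\operatorname{ri}X^*$ and let $P$ be the orthogonal projection onto $L^\perp$.

## 2 Escaping sequences and two dimension counts

We begin with two known ways in which (3) can fail.

**Example 1** ([8, Example 2]). Let $X=[1,\infty)\times[0,1]\times\mathbb R$, $f(u,v,w)=v^2/u$ and $g(u,v,w)=w^2$. Then $X^*=[1,\infty)\times\{0\}\times\{0\}$. The sequence $(t,1,0)$ is approximating and stays at distance one from $X^*$. ∎

**Example 2** (after [19, Example 1]). Let $X$ be the cone of $2\times2$ positive semidefinite matrices, $f=0$ and $g(Z)=(Z_{11}-1)^2$. Then $X^*=\{Z:Z_{11}=1,\ Z_{22}\ge Z_{12}^2\}$. The matrices with

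$$Z_{11}=1+1/t,\qquad Z_{12}=t^2,\qquad Z_{22}=t^4/(1+1/t)$$

form an approximating sequence. Here $Z_{12}^2-Z_{22}=t^4/(t+1)$, while a bounded perturbation changes this quantity by only $O(t^2)$. Hence the distance to $X^*$ tends to infinity. ∎

Both failures can be detected from the set

$$\widehat X:=\bigcap_{\epsilon>0}\operatorname{cl}(X_\epsilon+L).\tag{4}$$

It consists of the limits of approximating sequences when differences in $L$ are ignored. It is closed, convex and invariant under translation by $L$, and it contains $X^*$.

**Condition 3.** $\dim\operatorname{rec}\widehat X=\dim\operatorname{rec}X^*$.

**Condition 4.** $\dim\widehat X=\dim X^*$.

Condition 2 implies both, since it gives $L=\{0\}$ and $\widehat X=X^*$. In Example 1, $\widehat X=\mathbb R\times[0,1]\times\{0\}$, so only Condition 4 fails. In Example 2, $\widehat X=\{Z:Z_{11}=1\}$, so only Condition 3 fails.

We now describe a class of problems for which there is no other obstruction.

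**Definition 1** ([12]). A closed convex cone $K$ is *amenable* if for each face $F$ there is $\kappa>0$ such that $\operatorname{Dist}(y,F)\le\kappa\operatorname{Dist}(y,K)$ for all $y\in\operatorname{span}F$.

Polyhedral, second-order and semidefinite cones are amenable, as are products of amenable cones [12, 13]. We say that a set has an *amenable description* if it is the preimage of an amenable cone under an affine map. Auxiliary variables are not allowed. This property is preserved by finite intersections and affine preimages.

**Assumption 2.** We have $f=f_1+f_2$ and $g=g_1+g_2$. The functions $f_1,g_1:\mathbb R^n\to\mathbb R$ are convex and real-analytic. The epigraphs of $f_2,g_2:X\to\mathbb R$ have amenable descriptions.

**Assumption 3.** The function $\operatorname{Dist}(\cdot,\operatorname{rec}X)$ is bounded on $X$. There are sublinear functions $p_f,p_g:\mathbb R^n\to\mathbb R$ such that $f_2-p_f$ and $g_2-p_g$ are bounded on $X$.

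Both examples satisfy these assumptions. More generally, they allow any combination of the following:

- $X$ is a product of polyhedra, amenable cones and bounded spectrahedra;
- $f_1,g_1$ are least squares losses, logistic losses or convex polynomials;
- $f_2,g_2$ are polyhedral functions, or Euclidean norms, spectral norms or largest eigenvalues of affine maps.

Our main result is the following.

**Theorem 1.** *Suppose that Assumptions 2 and 3 hold.*

*(a) Every approximating sequence stays at bounded distance from $X^*$ if and only if Condition 3 holds. In that case,*

$$\operatorname{Dist}(x,X^*)\le C\big(\operatorname{Dist}(x,H)+h(x)\big)\qquad\text{for all }x\in X.\tag{5}$$

*(b) Every approximating sequence satisfies (3) if and only if Conditions 3 and 4 hold.*

*The "if" statements, including the implication from Condition 3 to (5), do not require Assumption 3.*

The proof uses four lemmas. The first interprets the two conditions for arbitrary convex data.

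**Lemma 1.** *Condition 3 holds if and only if $\operatorname{Dist}(\cdot,L)$ is bounded on $X_1$. In that case, Condition 4 holds if and only if $\operatorname{Dist}(x_t,H)\to0$ for every approximating sequence.*

*Proof of Lemma 1.* Put $U_\epsilon:=\operatorname{cl}P(X_\epsilon)$ and $U:=\bigcap_{\epsilon>0}U_\epsilon$. Then $\widehat X=U+L$ with $U\subset L^\perp$. Thus Condition 3 says that $\operatorname{rec}U=\{0\}$, that is, $U$ is bounded.

If $U_1$ is bounded, so is $U$. Otherwise $U_1$ contains a half-line starting at $Px_0$. By convexity, $x_0+\epsilon(X_1-x_0)\subset X_\epsilon$ for $0<\epsilon\le1$. Hence every $U_\epsilon$ contains that half-line, and $U$ is unbounded. This proves the first statement.

Condition 4 says that $\widehat X\subset H$. Suppose that both conditions hold and that $\{x_t\}$ is approximating. Then $\{Px_t\}$ is bounded and its cluster points lie in $U\subset H$. Therefore $\operatorname{Dist}(x_t,H)=\operatorname{Dist}(Px_t,H)\to0$.

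Conversely, each $x\in\widehat X$ is a limit of points $x_t+l_t$ with $x_t\in X_{1/t}$ and $l_t\in L$. If $\operatorname{Dist}(x_t,H)\to0$, then $x\in H$. ∎

The second lemma removes the analytic parts. Define

$$D_f(x):=f_1(x)-f_1(x_0)-\nabla f_1(x_0)^\top(x-x_0)\ge0,$$

define $D_g$ in the same way, and let

$$h_0:=\max\{f-D_f-f^*,\ g-D_g-g^*\}.$$

The two terms in this maximum differ from $f_2$ and $g_2$ by affine functions.

**Lemma 2.** *Under Assumption 2, $D_f$ and $D_g$ vanish on $H$ and are invariant under translations parallel to $H$. Moreover,*

$$h_0(x)\le h(x)\le h_0(x)+\eta(\operatorname{Dist}(x,H))\qquad\text{for all }x\in X,$$

*where $\eta(0)=0$ and $\eta(s)\to0$ as $s\downarrow0$.*

*Proof of Lemma 2.* On $X^*$ the function $f_1=f^*-f_2$ is both convex and concave. So $D_f$ is affine and nonnegative on $X^*$. It vanishes at the relative interior point $x_0$, hence on $X^*$, and hence on $H$ by analyticity.

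A finite convex function on $\mathbb R^n$ that is constant on a line is constant on each parallel line [18, Theorem 8.6]. This gives the invariance. The same arguments apply to $D_g$. The inequalities follow with

$$\eta(s):=\max_{\|w\|\le s}\max\{D_f(x_0+w),D_g(x_0+w)\}.\qquad∎$$

The third lemma is the key to sufficiency. Contracting towards a relative interior point gives an error bound with a factor $1+\|x\|$, as in [17]. A second use of amenability, at a recession direction, replaces $\|x\|$ by $\operatorname{Dist}(x,L)$.

**Lemma 3.** *Under Assumption 2, every $x\in X$ satisfies*

$$\operatorname{Dist}(x,X^*)\le C\big(1+\operatorname{Dist}(x,L)\big)\big(\operatorname{Dist}(x,H)+h(x)\big).$$

*Proof of Lemma 3.* Translate so that $x_0=0$, which affects only the constant. Then $H$ is a subspace containing $L$. The epigraph of $h_0$ has the form $\{(x,z):Ax+ze+b\in K\}$ with $K$ amenable. By Lemma 2,

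$$X^*=\{x\in H:Ax+b\in K\},\qquad\operatorname{Dist}(Ax+b,K)\le\|e\|\,h(x)\quad(x\in X).\tag{6}$$

In particular, $R=\{v\in H:Av\in K\}$.

Let $\bar y\in K$, and let $F$ be the smallest face containing $\bar y$. We claim that there is $c>0$ with

$$y+c\operatorname{Dist}(y,K)\,\bar y\in K\qquad\text{for all }y\in\operatorname{span}F.\tag{7}$$

Since $\bar y\in\operatorname{ri}F$, the face $F$ contains a ball in $\operatorname{span}F$ of some radius $\beta>0$ around $\bar y$. By amenability, $y=y'+w$ with $y'\in F$, $w\in\operatorname{span}F$ and $\|w\|\le\kappa\operatorname{Dist}(y,K)$. For $c=\kappa/\beta$ we then have $w+c\operatorname{Dist}(y,K)\bar y\in F$, which proves (7).

Now let $x\in H$, not necessarily in $X$, and put $\epsilon:=\operatorname{Dist}(Ax+b,K)$.

First apply (7) with $\bar y=b$. Since $0\in\operatorname{ri}X^*$, the corresponding face contains $AX^*+b$, so its span contains $AH+b$. With $\theta:=c\epsilon$ we get $Ax+(1+\theta)b\in K$. Consequently $(x+\theta r)/(1+\theta)\in X^*$ for every $r\in R$, and

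$$\operatorname{Dist}(x,X^*)\le\frac{\theta}{1+\theta}\operatorname{Dist}(x,R).\tag{8}$$

Next apply (7) with $\bar y=Ad$, where $d\in\operatorname{ri}R$, and call the constant $c'$. The corresponding face contains $AR$, so its span contains $AL$. Therefore $l+c'\operatorname{Dist}(Al,K)\,d\in R$ for every $l\in L$. Take $l$ to be the projection of $x$ onto $L$. Then

$$\operatorname{Dist}(Al,K)\le\epsilon+\|b\|+\|A\|\operatorname{Dist}(x,L),$$

and so $\operatorname{Dist}(x,R)\le C(1+\operatorname{Dist}(x,L)+\epsilon)$. Substituting in (8) and using $\theta/(1+\theta)\le\min\{c\epsilon,1\}$ gives

$$\operatorname{Dist}(x,X^*)\le C\big(1+\operatorname{Dist}(x,L)\big)\epsilon.$$

Finally, given $x\in X$, apply this to its projection $x'$ onto $H$. We have $\operatorname{Dist}(x',L)\le\operatorname{Dist}(x,L)$, and (6) gives $\operatorname{Dist}(Ax'+b,K)\le\|A\|\operatorname{Dist}(x,H)+\|e\|h(x)$. The triangle inequality completes the proof. ∎

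The last lemma gives necessity. Its proof does not use amenability.

**Lemma 4.** *Suppose that Assumptions 2 and 3 hold and that every approximating sequence stays at bounded distance from $X^*$. Then $\operatorname{Dist}(\cdot,R)$ is bounded on $X_1$.*

*Proof of Lemma 4.* Let $\varphi:=\max\{h_0,\operatorname{Dist}(\cdot,H)\}$ on $X$. This function is convex and nonnegative, and it vanishes on $X^*$. By Lemma 2, $\varphi(x_t)\to0$ implies $h(x_t)\to0$.

Let $\psi$ be either $\varphi$ or $h$. There are $\delta,m>0$ such that $\psi(x)\le\delta$ implies $\operatorname{Dist}(x,X^*)\le m$. Otherwise we could choose $x_t$ with $\psi(x_t)\le1/t$ and $\operatorname{Dist}(x_t,X^*)\ge t$, contrary to the hypothesis.

Given $x\in X$, let $y$ be its projection onto $X^*$ and let $\theta:=\delta/(\delta+\psi(x))$. The point $y+\theta(x-y)$ has $\psi$-value at most $\delta$, and its distance to $X^*$ is $\theta\operatorname{Dist}(x,X^*)$. Hence

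$$\operatorname{Dist}(x,X^*)\le C(1+\psi(x))\qquad\text{for all }x\in X,\ \psi\in\{\varphi,h\}.\tag{9}$$

By Assumption 3, each of the three functions whose maximum is $\varphi$ differs by a bounded amount from a finite sublinear function. So there is a sublinear $p:\mathbb R^n\to\mathbb R$ with $\varphi-p$ bounded on $X$.

Let $r\in\operatorname{rec}X$, and let $y_\tau$ be the projection of $x_0+\tau r$ onto $X^*$. By (9) and sublinearity,

$$\Big\|r-\frac{y_\tau-x_0}{\tau}\Big\|\le Cp(r)+O(1/\tau).$$

As $\tau\to\infty$, the vectors $(y_\tau-x_0)/\tau$ remain bounded and their cluster points belong to $R$. Therefore

$$\operatorname{Dist}(r,R)\le Cp(r)\qquad\text{for all }r\in\operatorname{rec}X.\tag{10}$$

Now take $x\in X^*$, and let $r$ be its projection onto $\operatorname{rec}X$. Assumption 3 bounds $\|x-r\|$ independently of $x$. Also $p(x)$ is bounded, because $\varphi(x)=0$. Thus $p(r)\le p(x)+p(r-x)$ is bounded above, and (10) shows that $\operatorname{Dist}(\cdot,R)$ is bounded on $X^*$. By (9) with $\psi=h$, it is bounded on $X_1$. ∎

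*Proof of Theorem 1.* Suppose that Condition 3 holds. Lemmas 1 and 3 give (5) on $X_1$. If $h(x)>1$, let $y$ be the projection of $x$ onto $X^*$. The point $y+(x-y)/h(x)$ lies in $X_1$, and its distances to $X^*$ and $H$ are those of $x$ divided by $h(x)$. This extends (5) to $X$.

Since $x_0+L\subset H$, Lemma 1 also shows that $\operatorname{Dist}(\cdot,H)$ is bounded on $X_1$. By (5), approximating sequences stay at bounded distance from $X^*$. If Condition 4 holds as well, Lemma 1 and (5) give (3).

Conversely, if all approximating sequences stay at bounded distance from $X^*$, then Lemmas 4 and 1 give Condition 3. If they all satisfy (3), then in addition $\operatorname{Dist}(x_t,H)\le\operatorname{Dist}(x_t,X^*)\to0$, and Lemma 1 gives Condition 4. ∎

The class of cones in Theorem 1 cannot be enlarged.

**Proposition 1.** *Let $X$ be a closed convex cone. The following are equivalent:*

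*(a) $X$ is amenable.*

*(b) For all convex quadratic $f,g$ such that (1) is solvable and Conditions 3 and 4 hold, (2) implies (3).*

*Proof of Proposition 1.* Theorem 1 shows that (a) implies (b). Suppose that Definition 1 fails at a face $F$. By homogeneity, there are $y_t\in\operatorname{span}F$ with $\operatorname{Dist}(y_t,F)=1$ and $\operatorname{Dist}(y_t,X)\to0$.

Take $f=0$ and $g=\operatorname{Dist}(\cdot,\operatorname{span}F)^2$. Then $X^*=F$ and $\widehat X=L=\operatorname{span}F$, so both conditions hold. The projections of the $y_t$ onto $X$ form an approximating sequence whose distance to $F$ tends to one. ∎

For semidefinite matrix completion, the criterion becomes combinatorial.

**Example 3.** Let $X$ be a semidefinite cone and let $N\in X$. Let $g(Z)$ and $f(Z)$ be the sums of $(Z_{ij}-N_{ij})^2$ over two symmetric sets of positions, with union $\Omega$. Then $X^*=\{Z\succeq0:Z_\Omega=N_\Omega\}$, and strong duality holds with multiplier zero. Put $I:=\{i:(i,i)\in\Omega\}$, and let $J$ be its complement.

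*We claim that (2) implies (3) if and only if $I\times J\subset\Omega$. Otherwise some approximating sequence has unbounded distance from $X^*$.*

Let $\mathbf I_J$ be the diagonal matrix with ones on $J$ and zeros elsewhere. It belongs to $R$, and every matrix in $R$ has zero rows on $I$. Hence $L$ consists of the symmetric matrices supported on $(J\times J)\setminus\Omega$. If $Z_{II}\succeq0$ and $\epsilon>0$, then $Z+\epsilon\mathbf I+t\mathbf I_J\succeq0$ for large $t$. It follows that

$$\widehat X=\{Z:Z_{II}\succeq0,\ Z_\Omega=N_\Omega\},\qquad\operatorname{rec}\widehat X=\{Z:Z_{II}=0,\ Z_\Omega=0\}.$$

Thus Condition 3 is equivalent to $I\times J\subset\Omega$.

Assume this inclusion, take $Z\in\widehat X$, and put $W:=(Z+N)/2$. The columns of $W_{IJ}=N_{IJ}$ lie in the range of $N_{II}$, which is contained in the range of $W_{II}$. By the Schur complement criterion, $W+t\mathbf I_J\in X^*$ for large $t$. So $W\in H$ and $Z=2W-N\in H$. Hence Condition 4 holds too, and Theorem 1 proves the claim. ∎

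## 3 Error bounds and the complexity of verification

We next turn (5) into a bound of the form

$$\operatorname{Dist}(x,X^*)\le C\big(h(x)+h(x)^\gamma\big)\qquad\text{for all }x\in X.\tag{11}$$

If an algorithm guarantees $f(x_t)\le f^*+r_t$ and $g(x_t)\le g^*+r_t$ with $r_t\to0$, then (11) gives $\operatorname{Dist}(x_t,X^*)=O(r_t^\gamma)$. The iterates need not be bounded.

**Corollary 1.** *Suppose that Assumption 2 and Condition 3 hold.*

*(a) If Condition 4 holds and the cones in Assumption 2 are semialgebraic, then (11) holds for some $\gamma\in(0,1]$.*

*(b) If $\operatorname{Dist}(x,X^*)\le Ch(x)$ for all $x\in X$ near a single point $x^*\in X^*$, then (11) holds with $\gamma=1$.*

*Proof of Corollary 1.* By (5), it suffices to bound $\operatorname{Dist}(x,H)$.

(a) For $\epsilon\in(0,1]$, put $\omega(\epsilon):=\sup_{x\in X_\epsilon}\operatorname{Dist}(x,H)$. By Lemma 1, $\omega$ is bounded and tends to zero with $\epsilon$, and $P(X_1)$ lies in a ball. By Lemma 2, $D_f(x)=D_f(Px)$ and $D_g(x)=D_g(Px)$.

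The family $\{X_\epsilon\}_{0<\epsilon\le1}$ is therefore defined using semialgebraic sets and the restrictions of two analytic functions to a compact ball. Hence $\omega$ is globally subanalytic. A globally subanalytic function that tends to zero at zero is $O(\epsilon^\gamma)$ for some $\gamma\in(0,1]$ [7]. This handles $h(x)\le1$. For $h(x)>1$, contracting towards $x_0$ gives $\operatorname{Dist}(x,H)\le\omega(1)h(x)$.

(b) For $x\in X$ and small $\theta>0$, convexity gives

$$\theta\operatorname{Dist}(x,H)=\operatorname{Dist}\big(x^*+\theta(x-x^*),H\big)\le C\theta h(x).\qquad∎$$

Part (b) has no analogue for the exponent $1/2$.

**Example 4.** Fix $k\ge2$. Let $f=0$ and $g(w,u)=w_0$ on

$$X=\Big\{(w_0,\dots,w_k,u):\ w_0\le1,\ u\ge0,\ w_i^2\le w_{i-1}\ (1\le i\le k),\ \sum_{i=1}^kw_i^2\le w_0u\Big\}.$$

Here $X^*=\{0\}\times\mathbb R_+$ and $\widehat X=\{0\}\times\mathbb R$, so Conditions 3 and 4 hold, as do Assumptions 2 and 3. The last constraint gives exponent $1/2$ on every bounded set. But $w_i=w_0^{2^{-i}}$ is feasible for large $u$, so the best global exponent is $2^{-k}$. ∎

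For semidefinite data, both $\widehat X$ and a valid exponent are explicit. Suppose that the epigraph of $h$ is given as

$$E:=\{(x,z):x\in X,\ h(x)\le z\}=\{(x,z):M(x)+zB\succeq0\},\qquad M(x)=M_0+\mathcal Ax.\tag{12}$$

The values $f^*$ and $g^*$ are thus part of the data. We have $X^*=\{x:M(x)\succeq0\}$ and $R=\{r:\mathcal Ar\succeq0\}$. Choose $d\in\operatorname{ri}R$, and let the columns of $Q$ be an orthonormal basis of $\ker(\mathcal Ad)$. If this kernel is trivial, inequalities involving $Q$ are vacuous.

We use Sturm's theorem [19] in the following form. Let a feasible LMI have singularity degree $k$, the least number of facial reduction steps that make it strictly feasible. Then on each bounded set the distance to its solution set is at most $C\epsilon^{2^{-k}}$, where $\epsilon$ is the negative part of the least eigenvalue.

**Proposition 2.** *Suppose that the LMI in (12) is strictly feasible in $(x,z)$.*

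*(a) $\widehat X=\{x:Q^\top M(x)Q\succeq0\}$.*

*(b) If Conditions 3 and 4 hold, then (11) holds with $\gamma=2^{-k}$, where $k$ is the singularity degree of the LMI in (a).*

*(c) For rational data, Conditions 3 and 4 can be decided from the answers to $4n$ semidefinite feasibility problems, constructed in polynomial time.*

Strict feasibility here concerns the epigraph. It is not assumed for $X_g$ or $X^*$.

*Proof of Proposition 2.* (a) For $r\in R$ we have $d-\epsilon r\in R$ for small $\epsilon>0$, so $0\preceq\epsilon\mathcal Ar\preceq\mathcal Ad$. Hence $Q^\top(\mathcal Al)Q=0$ for all $l\in L$. The closed set

$$\widehat E:=\{(x,z):Q^\top(M(x)+zB)Q\succeq0\}$$

therefore contains $E+(L\times\{0\})$.

Strict feasibility implies that the points satisfying this inequality strictly are dense in $\widehat E$. For each such point, the Schur complement criterion gives $M(x+td)+zB\succ0$ for large $t$. Thus $\widehat E=\operatorname{cl}(E+(L\times\{0\}))$. By (4), the slice of this set at $z=0$ is $\widehat X$.

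(b) For $x\in X_1$, the point $Px$ lies in a fixed bounded set and violates the LMI in (a) by at most $Ch(x)$. Since $\widehat X\subset H$, Sturm's theorem gives

$$\operatorname{Dist}(x,H)\le\operatorname{Dist}(Px,\widehat X)\le Ch(x)^{2^{-k}}.$$

For $h(x)>1$ we have $\operatorname{Dist}(x,H)\le Ch(x)$, as before. Replacing both objectives by $h$ leaves $h$ unchanged and makes Assumption 2 hold. So (5) applies and yields (11).

(c) We eliminate $Q$ by a device from Ramana's extended dual [16]. For every symmetric $W$,

$$Q^\top WQ\succeq0\iff\exists\,r,V:\quad W+V+V^\top\succeq0,\quad\mathcal Ar\succeq VV^\top.\tag{13}$$

The right side forces $r\in R$ and hence $Q^\top V=0$, which gives the left side. Conversely, put $\Pi:=QQ^\top$ and $V:=-\tfrac12(\mathbf I-\Pi)W(\mathbf I+\Pi)$. Then $W+V+V^\top=\Pi W\Pi$. The range of $V$ lies in that of $\mathcal Ad$, so $r=td$ works for large $t$.

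The last constraint in (13) is an LMI by Schur complements. Taking $W=M(x)$ describes $\widehat X$, and taking $W=\mathcal Ax$ describes $\operatorname{rec}\widehat X$. Thus each of the four sets in Conditions 3 and 4 is a coordinate projection of a nonempty set $\{w:N_0+\mathcal Nw\succeq0\}$ with explicit data.

The subspace $T\subset\mathbb R^n$ parallel to the affine hull of such a projection is the corresponding projection of

$$\{v:\ \exists\,w,\ \tau\ge1\ \text{ with }\ \tau N_0+\mathcal Nw\succeq0,\ \ \tau N_0+\mathcal N(w+v)\succeq0\}.$$

By row echelon form, $\dim T$ is the number of indices $i$ for which $T$ contains a vector with $v_1=\dots=v_{i-1}=0$ and $v_i=1$. Each of the four dimensions therefore takes $n$ feasibility problems. ∎

In particular, we can say exactly when Sturm's bound has a global counterpart.

**Corollary 2.** *Let $S=\{x:M(x)\succeq0\}$ be nonempty, and put $\nu(x):=\max\{0,-\lambda_{\min}(M(x))\}$. Define $Q$ as above from some $d\in\operatorname{ri}\operatorname{rec}S$, and let $\widehat S:=\{x:Q^\top M(x)Q\succeq0\}$. The following are equivalent:*

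*(a) $\nu(x_t)\to0$ implies $\operatorname{Dist}(x_t,S)\to0$.*

*(b) There are $C>0$ and $\gamma\in(0,1]$ such that $\operatorname{Dist}(x,S)\le C(\nu(x)+\nu(x)^\gamma)$ on $\mathbb R^n$.*

*(c) $\dim\widehat S=\dim S$ and $\dim\operatorname{rec}\widehat S=\dim\operatorname{rec}S$.*

*Proof of Corollary 2.* Take $X=\mathbb R^n$ and $f=g=\nu$. The epigraph is given by the strictly feasible system $M(x)+z\mathbf I\succeq0$, $z\ge0$. Moreover, $\nu$ differs by a bounded amount from the sublinear function $\max\{0,-\lambda_{\min}(\mathcal Ax)\}$. Apply Theorem 1 and Proposition 2. ∎

Without Assumption 3, Condition 3 is no longer necessary: take $f=g=0$ on the epigraph of a parabola. One might hope that a refined test would cover all spectrahedral domains. Our last result is an obstacle to this.

Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to deciding existential sentences over the reals. The class $\forall\mathbb R$ consists of their complements, and it contains coNP.

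**Theorem 2.** *For problems given by (12) with rational data, deciding whether (2) implies (3) is $\forall\mathbb R$-complete. It remains so when (12) is strictly feasible, $X$ is defined by linear and second-order cone constraints, $f$ is linear and $g=0$. Deciding Condition 1 from an LMI for the epigraph of $g-g^*$ is also $\forall\mathbb R$-complete.*

In the instances with $g=0$, Condition 1 holds and the dual is solvable. The difficulty is therefore unrelated to a duality gap.

*Proof of Theorem 2. Hardness.* It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_k$ and $\xi_i\xi_j=1$ has a solution with all variables in $[1/2,2]$ [1].

Replace each product equation by $\xi=\xi_i+\xi_j$ and $\xi^2-\xi_i^2-\xi_j^2=2$, with a new variable $\xi$. Suppose that there are now $m-1$ variables. Each is at most $4$ in absolute value. Add one more variable, require the sum of all squares to be $(4m)^2$, and divide all variables by $4m$. We obtain an equivalent system with rational data,

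$$\|a\|=1,\qquad G_1a+G_2(a_1^2,\dots,a_m^2)^\top\le c.\tag{14}$$

Put $\mu:=1+\max_i|c_i|$. Let $\mathcal K$ be the cone of all $(a,s,\tau)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$ with

$$s\ge0,\qquad\mathbf 1^\top s\le\tau,\qquad a_i^2\le s_i\tau\ \ (1\le i\le m),\qquad G_1a+G_2s\le\tau c+\mu(\tau-\mathbf 1^\top s)\mathbf 1.$$

Its slice $\tau=0$ is the origin, and its slice $\tau=1$ is nonempty and compact. Let $\rho$ be the maximum of $\|a\|$ on the latter slice, so that $\|a\|\le\rho\tau$ on $\mathcal K$.

On that slice $\|a\|^2\le\mathbf 1^\top s\le1$. Equality throughout means that $s_i=a_i^2$ for all $i$ and $\mathbf 1^\top s=1$. Hence $\rho\le1$, and $\rho=1$ if and only if (14) is solvable.

Define

$$X:=\big\{(a,s,\tau,y,w):\ (a,s,\tau)\in\mathcal K,\ \ \tau^2\le y,\ \ \tau\le y,\ \ w\ge0,\ \ \|a\|^2\le(1+w)(y-\tau)\big\},$$

with $f=w$ and $g=0$. All constraints are linear or rotated second-order cone constraints. They hold strictly at $a=0$, $s=\sigma\mathbf 1$, $\tau=1$, $y=2$, $w=1$ for small $\sigma>0$. Since $0\in X$, we have $h=w$ and $X^*=X\cap\{w=0\}$. The standard LMI form of these constraints, together with $z\ge w$, gives a strictly feasible description (12).

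Suppose that $\rho<1$, and put $y_0:=(1-\rho^2)^{-2}$. A point of $X$ with $y\ge y_0$ satisfies

$$\|a\|^2+\tau\le\rho^2y+\sqrt y\le y.$$

It stays in $X$ when $w$ is replaced by zero, so its distance to $X^*$ is $w$. The points of $X$ with $y\le y_0$ and $w\le1$ form a compact set, on which $w\to0$ also forces the distance to $X^*$ to tend to zero. Thus (2) implies (3).

Suppose that $\rho=1$, and choose $(\bar a,\bar s,1)\in\mathcal K$ with $\|\bar a\|=1$. The points

$$x_t:=\Big(t\bar a,\ t\bar s,\ t,\ t^2,\ \frac1{t-1}\Big),\qquad t\ge2,$$

lie in $X$ and form an approximating sequence. Every point of $X^*$ satisfies $\|a\|^2+\tau\le y$. If such a point were within distance $1/4$ of $x_t$, then

$$(t-\tfrac14)^2+(t-\tfrac14)\le t^2+\tfrac14,$$

which is false for $t\ge2$. Thus (3) fails.

So (2) implies (3) exactly when (14) is unsolvable. Exchanging $f$ and $g$ proves hardness for Condition 1.

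*Membership.* The image of a closed ball under $M$ is compact and convex. Separating it from the semidefinite cone shows that, for $\delta>0$,

$$\operatorname{Dist}(x,X^*)>\delta\iff\exists\,Y\succeq0:\ \langle Y,M(x)\rangle+\delta\|\mathcal A^*Y\|<0.$$

Let $\Phi(\epsilon,\delta)$ state that $\epsilon,\delta>0$ and that some $x\in X_\epsilon$ has $\operatorname{Dist}(x,X^*)>\delta$. Writing semidefinite matrices as Gram matrices, we express $\Phi$ as an existential formula of polynomial length and bounded degree. It remains true when $\epsilon$ increases or $\delta>0$ decreases. The implication from (2) to (3) fails exactly when

$$\Delta:=\{\delta:\Phi(\epsilon,\delta)\text{ holds for all }\epsilon>0\}$$

is nonempty.

We replace the two outer quantifiers by very small constants, in the spirit of [4]. Quantifier elimination [3, Theorem 14.16] and Cauchy's root bound provide a polynomial $\pi$ with the following property. Suppose that a subset of $\mathbb R$ is defined by a formula of length $\ell$ with integer coefficients, bounded degree and at most two quantifier blocks. Then its nonzero boundary points exceed $2^{-2^{\pi(\ell)}}$ in absolute value. This number can be defined by $\pi(\ell)$ repeated squarings of $1/2$.

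The set $\Delta$ is empty or an interval with left endpoint zero. We therefore obtain a constant $\delta_0>0$, with an existential definition of polynomial length, such that $\Delta\neq\emptyset$ if and only if $\delta_0\in\Delta$.

Apply the same fact to the upward closed set $\{\epsilon:\Phi(\epsilon,\delta_0)\}$. We obtain a constant $\epsilon_0>0$ of the same kind such that this set equals $(0,\infty)$ if and only if it contains $\epsilon_0$. Failure is thus equivalent to the existential sentence $\Phi(\epsilon_0,\delta_0)$, which can be written in polynomial time. Condition 1 is the special case $f=0$. ∎

Semidefinite feasibility belongs to $\exists\mathbb R\cap\forall\mathbb R$ by Ramana's theorem of the alternative [16]. So does any problem decided in polynomial time with a semidefinite feasibility oracle, since the oracle's answers can be guessed and verified. Hence, unless $\exists\mathbb R=\forall\mathbb R$, no test like Proposition 2(c) decides convergence on all second-order cone feasible regions.

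## 4 Conclusion

For composite problems satisfying Assumptions 2 and 3, we determined exactly when the standard guarantee (2) forces convergence to the solution set. Condition 3 is the part of compactness that remains necessary, and Condition 4 excludes limits outside the affine hull of the solutions. For the usual cones, they give a global Hölder bound. On general spectrahedral domains they remain sufficient, but deciding convergence is $\forall\mathbb R$-complete.

Two questions remain. Domains defined by convex quadratic inequalities can violate Assumption 3 and still have global error bounds [20], and it would be useful to have one tractable criterion covering both settings. Also, the exponent in Proposition 2(b) is valid but need not be the best one for a given instance. We do not know the complexity of computing the best exponent.
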